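# The Exact Error Floor of Deterministic Rounding in Low-Precision Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training (LPT) saves memory by keeping only $m$-bit weights. For convex losses, the bound of S. Li et al. (2023) for deterministic rounding tends to a value above the trivial error $GD$, where $G$ bounds the gradients and $D$ is the diameter of the domain. We determine the true floor. With $N=2^m-1$, the best worst-case error over all learning-rate schedules is $\Theta(GD(T^{-1/2}+N^{-1/2}))$, for every dimension $d$ and horizon $T$. In high dimension the floor is $(1+o(1))GD/\sqrt N$. If the learning rate at most doubles at each step, no predetermined sequence of rounding thresholds improves even this constant within $e^{o(d)}$ iterations. We then give two deterministic rules that pass the barrier. The first approaches the floor $GD/(2N)$ guaranteed for stochastic rounding, after $e^{O(d)}$ iterations at a fixed bit width. The second reaches $\tilde O(GDN^{-2/3})$ on smooth losses after $N^{5/3}$ iterations, in every dimension.

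## 1 Introduction

Recommendation models spend most of their memory on embedding tables. LPT reduces this cost by storing each weight as a short integer and rounding after every update. No full-precision copy is kept, so the part of an update that is rounded away is lost. The rounding rule therefore determines how accurate training can become.

H. Li et al. (2017) analyzed stochastic rounding (SR) for convex losses. S. Li et al. (2023) gave a corresponding bound for deterministic rounding to the nearest grid point (DR), and concluded from the two bounds that SR is preferable. However, the DR bound becomes vacuous as training continues, and two upper bounds cannot separate two methods. It remains to find the accuracy of a well-tuned DR, and to decide whether another deterministic rule can do better.

Our contributions are the following.

(1) We replace the DR floor $GD$ by $GD/\sqrt N$. The resulting rate is optimal over all learning-rate schedules, even for linear losses. In the worst case, DR needs twice as many bits as suffice for SR, up to an additive constant.

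(2) We prove that the leading constant 1 is exact in high dimension. The lower bound also covers arbitrary predetermined thresholds, including SR with a fixed seed, and lasts for exponentially many iterations.

(3) We construct two explicit deterministic rules with smaller floors. One needs no further assumption but takes exponential time, which (2) shows to be unavoidable. The other uses smoothness and has a dimension-free rate.

## 2 Preliminaries

Section 2.1 describes rounding rules by their thresholds. Section 2.2 fixes the optimization problem and recalls the known bounds.

### 2.1 Quantization

The $m$-bit grid with step size $\Delta$ is $\Delta\{-2^{m-1},\dots,2^{m-1}-1\}$. Let $W\subset\mathbb R^d$ be the box spanned by this grid, and let $N=2^m-1$. The diameter of $W$ is $D=N\sqrt d\,\Delta$. For a threshold $u\in(0,1)$, define
$$Q_u(x)=\operatorname{clip}\big(\Delta\lfloor x/\Delta+u\rfloor\big),$$
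where clip projects onto the representable range. Clipping and rounding commute. DR is the case $u=1/2$, and SR draws $u$ uniformly at random.

A **threshold table** is a fixed array $(u_{t,j})$ in $(0,1)$, indexed by iteration and coordinate. Tables include DR, deterministic dithering, and SR driven by a pseudorandom generator with a fixed seed.

### 2.2 Low-precision training

Let $w^*$ minimize $F=\frac1n\sum_{i=1}^n f_i$ over $W$. As in the two earlier papers, each $f_i$ is convex and differentiable, and $\frac1n\sum_i\|\nabla f_i(w)\|^2\le G^2$ on $W$. An **instance** consists of such losses and an initial grid point $w^1$. With independent uniform indices $i_t$ and predetermined learning rates $\eta_t>0$, LPT performs
$$w^{t+1}_j=Q_{u_{t,j}}\big(w^t_j-\eta_t\nabla_jf_{i_t}(w^t)\big).$$
Its error is $\mathcal E_T=\mathbf E[F(\bar w^T)-F(w^*)]$, where $\bar w^T=\frac1T\sum_{t=1}^Tw^t$. Every point of $W$ has error at most $GD$.

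**Theorem 1** (H. Li et al. 2017 for SR; S. Li et al. 2023, Theorem 2, for DR). *Let $\eta_t=\eta/\sqrt t$ and $T_0=\lfloor 2\eta G/(\sqrt d\Delta)\rfloor$. Then*
$$\text{SR:}\quad \mathcal E_T\le\frac{D^2}{2\eta\sqrt T}+\frac{\eta G^2}{\sqrt T}+\frac{\sqrt d\Delta G}{2},$$
$$\text{DR:}\quad \mathcal E_T\le\frac{D^2}{2\eta\sqrt T}+\frac{3\eta G^2}{\sqrt T}+\frac{\sqrt d\Delta G}{2}+\frac{\sqrt dD\Delta\sum_{t=1}^{T_0}\sqrt t}{2\eta T}+\frac{\sum_{t=T_0+1}^TDG}{T}.$$

As $T\to\infty$, these bounds tend to $GD/(2N)$ and $GD+GD/(2N)$, respectively. We quote them only for comparison.

## 3 Methodology

Section 3.1 determines the error of DR. Section 3.2 shows when other deterministic thresholds improve on it. All proofs are in Appendix A.

### 3.1 Deterministic rounding: how large is the floor?

#### Convergence analysis

For DR, the learning rate should decay to a positive limit.

**Theorem 2.** *For DR with $\eta_t=\frac DG\sqrt{\frac1t+\frac1N}$, every instance and every $T$ satisfy*
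$$\mathcal E_T\le GD\left(\frac{3}{2\sqrt T}+\frac1{\sqrt N}\right).$$
*With the constant rate $\frac DG\sqrt{\frac1T+\frac1N}$, we have $\mathcal E_T\le GD\sqrt{\frac1T+\frac1N}$.*

The proof is a standard perturbation argument. The order $N^{-1/2}$ can also be extracted from Theorem 1 at a specially chosen horizon. Our main result is that this floor is exact, both for DR and for general tables.

#### Lower bounds

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $d,m,T$, and set*
$$\epsilon=\frac1N+\frac Nd+\sqrt{\frac{\ln(2T)}d}.$$
*Consider either*

- *(a) any threshold table, with any schedule satisfying $\eta_{t+1}\le2\eta_t$; or*
- *(b) DR, with any schedule.*

*Then there is an instance with $n=1$ such that every $w$ in the convex hull of $w^1,\dots,w^T$ satisfies*
$$F(w)-F(w^*)\ge(1-C\epsilon)\frac{GD}{\sqrt N}.$$

The instance has no gradient noise, and the conclusion covers the last iterate, the best iterate and every weighted average. For DR, a different construction gives the right order for all parameter values.

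**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $d,m,T$ and every schedule, DR satisfies*
$$\mathcal E_T\ge c\,GD\left(\frac1{\sqrt T}+\frac1{\sqrt N}\right)$$
*on some instance with linear losses.*

**Remark 1.** By Theorems 2 and 4, the minimax error of DR is $\Theta(GD(T^{-1/2}+N^{-1/2}))$. By Theorems 2 and 3, it equals
$$(1+o(1))\,\frac{GD}{\sqrt N}=(1+o(1))\,G\sqrt{D\sqrt d\,\Delta}$$
when $N\to\infty$, $N=o(\min\{d,T\})$ and $\ln T=o(d)$. In this regime, DR is asymptotically optimal among all the methods in Theorem 3(a).

**Remark 2.** To guarantee error $\varepsilon GD$, DR requires $2\log_2(1/\varepsilon)-O(1)$ bits per weight, however long it runs. For SR, $\log_2(1/\varepsilon)+O(1)$ bits suffice. This proves, in the worst case, the separation in accuracy suggested by S. Li et al. (2023).

### 3.2 Can deterministic thresholds do better?

Theorem 3 leaves two possibilities: a horizon exponential in $d$, or a bound on smoothness. Both lead to better floors. The two rules below use one threshold $u_t$ for all coordinates and keep no state besides the weights and the iteration count.

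#### Exhaustive thresholds

Fix $\varepsilon\in(0,1)$, and set
$$K=\lceil N/\varepsilon^2\rceil,\qquad B=2mdK^2,\qquad U=\{(k+\tfrac12)/K:0\le k<K\}.$$
Let $(u_t)$ list all words of $U^B$ one after another, and then repeat.

**Theorem 5.** *With these thresholds and $\eta_t=\varepsilon\sqrt d\Delta/G$, every instance satisfies*
$$\mathcal E_T\le\left(\frac12+2\varepsilon\right)\frac{GD}{N}+GD\,\frac{BK^B}{T}.$$

**Remark 3.** Under the original assumptions, a deterministic rule can thus come arbitrarily close to the SR floor in Theorem 1. Fix a sufficiently large $m$ and let $d$ grow. For the methods in Theorem 3(a), Theorems 3 and 5 show that the least horizon guaranteeing error $GD/N$ is $e^{\Theta(d)}$. SR needs only $O(N^2)$ iterations.

#### Low-discrepancy thresholds

For $t=\sum_ka_k2^k$ in binary, let $u_t=\sum_ka_k2^{-k-1}$. This is the van der Corput sequence.

**Theorem 6.** *Suppose that every $\nabla f_i$ is $L$-Lipschitz on $W$, and let $\kappa=LD/G$. With van der Corput thresholds and $\eta_t=\sqrt d\Delta/G$,*
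$$\mathcal E_T\le170\,m\,GD\left(\frac NT+\frac1N+m^{1/3}\Big(\frac\kappa N\Big)^{2/3}\right).$$

**Remark 4.** This rule uses neither $L$ nor $T$. For fixed $\kappa$ and $T\ge N^{5/3}$, its error is $O(m^{4/3}GDN^{-2/3})$. Since linear losses are smooth, Theorem 4 shows that no schedule for DR achieves this order. We have not proved that the exponent $2/3$ is optimal.

## 4 Related work

### 4.1 Low-precision training

The closest results are those in Theorem 1. Much of the other theory concerns SR. Li and De Sa (2019) give dimension-free bounds, and Yang et al. (2019) study weight averaging and prove a lower bound for SR. More recently, Kim and Park (2026) study hitting times on quadratics, Wang and Mahoney (2026) derive scaling laws, and Shin and Park (2026) analyze stability and generalization on fixed-point grids. Nikdan et al. (2026) compensate for rounding errors through a momentum buffer, which the iteration studied here does not have. To our knowledge, none of these works determines the minimax error of DR or of predetermined thresholds.

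### 4.2 Deterministic errors and dithering

Subgradient methods with bounded errors are studied by Nedić and Bertsekas (2010) and Zaslavski (2016), and Theorem 2 follows that line of argument. A matching lower bound for rounding needs more than adversarial errors, because a prescribed rule must produce the errors on one fixed differentiable loss. Our construction builds on the resisting-oracle method of Nemirovski and Yudin (1983). The $T^{-1/2}$ term in Theorem 4 is classical.

Wu (2021) proposes dither rounding as an alternative to SR. The table in Theorem 5 is modeled on Champernowne's normal sequence. The principle that finite-state processes cannot exploit normal sequences is due to Agafonov and to Schnorr and Stimm; see Bienvenu, Gimbert and Pulari (2025) for probabilistic automata. Theorem 6 uses the classical discrepancy bound for the van der Corput sequence and the dyadic argument of Rademacher and Menshov.

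## 5 Conclusion

We determined the minimax error of DR, including the leading constant of its floor in high dimension. For schedules that at most double at each step, other predetermined thresholds lower the worst-case floor only after exponentially many iterations. With smoothness, they lower it at a dimension-free rate. The optimal exponent for smooth losses remains open. Our lower bounds also do not cover data-dependent thresholds or a learned step size $\Delta$.

## References

- Bienvenu, L.; Gimbert, H.; Pulari, S. 2025. The Agafonov and Schnorr–Stimm theorems for probabilistic automata. arXiv:2502.12307.
- Kim, N.; Park, S. 2026. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845.
- Li, H.; De, S.; Xu, Z.; Studer, C.; Samet, H.; Goldstein, T. 2017. Training quantized nets: A deeper understanding. NeurIPS.
- Li, S.; Guo, H.; Hou, L.; Zhang, W.; Tang, X.; Tang, R.; Zhang, R.; Li, R. 2023. Adaptive low-precision training for embeddings in click-through rate prediction. AAAI. arXiv:2212.05735.
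- Li, Z.; De Sa, C. 2019. Dimension-free bounds for low-precision training. NeurIPS.
- Nedić, A.; Bertsekas, D. 2010. The effect of deterministic noise in subgradient methods. *Mathematical Programming* 125.
- Nemirovski, A.; Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nikdan, M.; Zandieh, A.; Alistarh, D.; Mirrokni, V. 2026. ECO: Quantized training without full-precision master weights. arXiv:2601.22101.
- Shin, J.; Park, S. 2026. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934.
- Wang, Z.; Mahoney, M. W. 2026. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074.
- Wu, C. W. 2021. Dither computing: A hybrid deterministic-stochastic computing framework. arXiv:2102.10732.
- Yang, G.; Zhang, T.; Kirichenko, P.; Bai, J.; Wilson, A. G.; De Sa, C. 2019. SWALP: Stochastic weight averaging in low-precision training. ICML.
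- Zaslavski, A. J. 2016. *Numerical Optimization with Computational Errors*. Springer.

## Appendix A: Proofs

After shifting and scaling the weights and scaling the losses, we may assume
$$\Delta=1,\qquad W=[0,N]^d,\qquad G=\sqrt d,\qquad GD=Nd.$$
This preserves $\mathcal E_T/(GD)$ and $\kappa$. It multiplies all learning rates by the original value of $G/(\sqrt d\Delta)$. For upper bounds, convexity lets us bound the time average of $\mathbf E[F(w^t)-F(w^*)]$. We begin with two lemmas.

**Lemma 1.** *For $x\in\{0,1\}^A$ and $\mathcal V\subset\{0,1\}^A$, let $\Phi(x,\mathcal V)=\sum_{v\in\mathcal V}8^{-|x-v|}$, where $|x-v|$ is Hamming distance. Suppose $\Phi(x,\mathcal V)\le\frac12$, and suppose $\mathcal V'=\mathcal V\cup\{x\}$ has at most $T$ elements. Let $J\subset A$ have size $M\ge4000\ln(2T)$. Each of the following families contains an $x'$ with $\Phi(x',\mathcal V')\le\frac12$, and hence with $x'\notin\mathcal V'$:*

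- *(i) the points obtained from $x$ by flipping one coordinate in $J$;*
- *(ii) the points that agree outside $J$ with any given point.*

**Lemma 2.** *Let $(u_t)$ be the van der Corput sequence, and let $I$ be an interval of at most $K\le2^{m-1}$ positive integers. If $p_t\in[p_-,p_+]$ for all $t\in I$, then*
$$\Big|\sum_{t\in I}\big(\lfloor p_t+u_t\rfloor-p_t\big)\Big|\le2m+K(p_+-p_-).$$

### Proof of Lemma 1

Choose $x'$ uniformly from the family. In (i), consider $v\in\mathcal V'$ at distance $a$ from $x$. If $a\le M/64$, then
$$\mathbf E\,8^{-|x'-v|}\le8^{-a}\Big(\frac{8a}M+\frac18\Big)\le\frac{8^{-a}}4.$$
Otherwise $8^{-|x'-v|}\le8^{1-M/64}$. Since $\Phi(x,\mathcal V')\le3/2$,
$$\mathbf E\,\Phi(x',\mathcal V')\le\tfrac38+T8^{1-M/64}\le\tfrac12.$$
In (ii), $\mathbf E\,\Phi(x',\mathcal V')\le T(9/16)^M\le\frac12$. ∎

### Proof of Lemma 2

On an aligned dyadic block of length $2^l$, the thresholds are $\beta+k2^{-l}$ for $0\le k<2^l$, with some $\beta\in[0,2^{-l})$. For constant $p$, Hermite's identity gives
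$$\sum_k\lfloor p+\beta+k2^{-l}\rfloor=\lfloor2^l(p+\beta)\rfloor,$$
which is within 1 of $2^lp$. The interval $I$ splits into at most $2m$ such blocks. Apply this with $p=p_-$ and $p=p_+$, and use monotonicity of the floor. ∎

### Proof of Theorem 2

Let $g=\nabla f_{i_t}(w^t)$ and $y=\operatorname{clip}(w^t-\eta_tg)$. Since $\|w^{t+1}-y\|\le\sqrt d/2$,
$$\|w^{t+1}-w^*\|^2-\|y-w^*\|^2\le2\langle w^{t+1}-y,w^{t+1}-w^*\rangle\le D^2/N.$$
Clipping does not increase the distance to $w^*$. Convexity therefore gives
$$2\eta_t\mathbf E[F(w^t)-F(w^*)]\le\mathbf E\|w^t-w^*\|^2-\mathbf E\|w^{t+1}-w^*\|^2+\eta_t^2G^2+D^2/N.$$
For nonincreasing rates, dividing by $2\eta_t$ and summing yields
$$\mathcal E_T\le\frac{D^2}{2T\eta_T}+\frac1T\sum_{t=1}^T\Big(\frac{\eta_tG^2}2+\frac{D^2}{2N\eta_t}\Big).$$
For the first schedule, use $\max\{t^{-1/2},N^{-1/2}\}\le\eta_tG/D\le t^{-1/2}+N^{-1/2}$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. For the second, substitute directly. ∎

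### Proof of Theorem 3

All constants in $O(\cdot)$ are absolute. By enlarging $C$, we may assume that $\epsilon$ is below a small absolute constant, in particular $\epsilon\le10^{-3}$. Set
$$M=\lceil4\epsilon d\rceil,\qquad h=4/\sqrt N.$$
Then $4000\ln(2T)\le M\le5\epsilon d$. The target is $(1-O(\epsilon))d\sqrt N$.

We construct a trajectory on the vertices of a box that never returns to a vertex it has left. Each gradient is an outward normal of this box and also certifies that a distant point $z$ is much better. We then realize these gradients by one convex function.

**Step 1: pushes.** Split the coordinates into $A$ and $\bar A$, with $|\bar A|=M$. Each coordinate will take only two values:

- A coordinate in $\bar A$ takes the values $\{0,N\}$.
- A coordinate $j\in A$ takes the values $\{0,1\}$ if $\theta_j=1$, and $\{N-1,N\}$ if $\theta_j=-1$. The signs $\theta$ are chosen in Step 5.

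Start every coordinate at its lower value. The *pattern* $x\in\{0,1\}^A$ records which coordinates of $A$ are at their upper values.

Put $\sigma_j=1$ at the lower value and $\sigma_j=-1$ at the upper value. Our gradients have the form $g_j=-\sigma_jp_j$, where $p_j\ge0$ is the *push*. Define
$$\alpha_{t,j}=\begin{cases}(1-u_{t,j})/\eta_t,&\sigma_j=1,\\ u_{t,j}/\eta_t,&\sigma_j=-1.\end{cases}$$
Thus $0<\alpha_{t,j}<1/\eta_t$. At step $t$:

- A push in $[0,\alpha_{t,j})$ leaves the coordinate in place.
- For $j\in A$, a push in $(\alpha_{t,j},\alpha_{t,j}+1/\eta_t)$ flips it to its other value.
- For $j\in\bar A$, a push of at least $N/\eta_t$ flips it, because of clipping.

None of these facts depends on $\theta$.

**Step 2: phases, in setting (a).** A phase is a maximal period during which the iterate stays at one point. It uses a single gradient. Suppose a phase begins at time $s\le T$. For $j\in A$, let
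$$\tau_j=\min\{r\in[s,T]:\alpha_{r,j}<h\},\qquad \min\emptyset=\infty.$$
Let $t$ be the $2M$-th smallest $\tau_j$. Call $j$ *early* if $\tau_j<t$. There are fewer than $2M$ early coordinates.

We specify a set $S\subset A$, a length $\ell$, and for each $j\in S$ an open interval $I_j\subset(0,2\ell)$ of length $\ell$. All choices $p_j\in I_j$ will give the same trajectory. Unspecified pushes are zero.

*Case 0: $t=\infty$.* Take $S=\{j:\tau_j=\infty\}$, $\ell=h/2$ and $I_j=(0,\ell)$. Nothing moves, and this is the last phase.

*Case 1: $t<\infty$ and at least $M$ coordinates are early.* Take $S=\{j:\tau_j\ge t\}$, $\ell=h/2$ and $I_j=(0,\ell)$. Let $J$ consist of $M$ early coordinates. Any one $j\in J$ can be flipped at step $\tau_j$, and no earlier, by a push slightly above $\alpha_{\tau_j,j}$ and below $h$. Nothing else moves by then. Choose this coordinate by Lemma 1(i).

*Case 2: $t<\infty$ and fewer than $M$ coordinates are early.* Choose a set $J$ of $M$ coordinates with $\tau_j=t$. Take
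$$S=\{j\in A\setminus J:\tau_j\ge t\},\qquad \ell=\min\{h/2,1/\eta_t\},$$
$$I_j=\begin{cases}(0,\ell),&\alpha_{t,j}\ge\ell,\\(\alpha_{t,j},\alpha_{t,j}+\ell),&\alpha_{t,j}<\ell.\end{cases}$$
These pushes are below $h$, so they cause no movement before step $t$. At step $t$, coordinates of the first kind stay and those of the second kind flip. Any subset of $J$ can also be flipped at step $t$, using pushes slightly above $\alpha_{t,j}$ and below $\min\{h,1/\eta_t\}\le2\ell$. Choose this subset by Lemma 1(ii).

In both uses of Lemma 1, $\mathcal V$ is the set of patterns of earlier phases. By induction, all phases have distinct patterns. In every case, $|A\setminus S|\le2M$.

**Step 3: large learning rates.** Call a phase *large* if it is in Case 2 and $\eta_t>\sqrt N/2$. In a large phase, set
$$\bar\eta=\min\{\eta_t,2\sqrt N\},\qquad H=N/\bar\eta\in[\sqrt N/2,2\sqrt N].$$
Give push $H$ to $k=\lfloor(1-17\epsilon)d/H^2\rfloor$ coordinates of $\bar A$. This is possible because $k\le4d/N\le M$. These coordinates flip at step $t$.

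They cannot move earlier, because $s=t$. Indeed, $\eta_{t-1}\ge\eta_t/2>1/h$ whenever $t>1$. So $s<t$ would give $\tau_j\le t-1$ for all $j\in A$, contrary to the definition of $t$.

**Step 4: setting (b).** For DR, $\alpha_{r,j}=1/(2\eta_r)$ for every $j$. Let $t$ now be the first step in $[s,T]$ with $1/(2\eta_t)<3\sqrt N$. No push below $3\sqrt N$ causes movement before $t$.

- If there is no such step, use Case 0.
- If $1/(2\eta_t)<h$, every $\tau_j$ equals $t$. Use Case 2 and the pushes of Step 3. Since $H<3\sqrt N$, we do not need $s=t$.
- Otherwise, take any $M$ coordinates $J\subset A$, and put $S=A\setminus J$, $\ell=h/2$ and $I_j=(0,\ell)$. Flip one coordinate of $J$, chosen by Lemma 1(i), at step $t$. This needs one *exceptional* push, of size below $3\sqrt N$.

In both settings, every nonexceptional push on $A$ is at most $2\ell\le h$. Hence
$$\|g\|^2\le dh^2+9N+(1-17\epsilon)d\le(1-\epsilon)d.\tag{1}$$

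**Step 5: signs.** The patterns, phase lengths and intervals have been fixed without reference to $\theta$. In each phase, let $c_j\le2\ell$ be the midpoint of $I_j$. For uniform random signs, Hoeffding's inequality gives
$$\Pr\Big(\sum_{j\in S}\theta_j\sigma_jc_j<-3\epsilon\ell d\Big)\le e^{-9\epsilon^2d/8}\le\frac1{2T}.$$
There are at most $T$ phases, so we can fix $\theta$ for which none of these events occurs. For $j\in S$, choose
$$p_j=c_j+\theta_j\sigma_j(1-\epsilon)\ell/2\in I_j.$$
Since $|S|\ge d-3M$, every phase satisfies
$$\sum_{j\in S}(-\theta_jg_j)\ge(1-O(\epsilon))\,d\ell/2.$$

Define $z\in W$ by $z_j=N(1+\theta_j)/2$ on $A$ and $z_j=N/2$ on $\bar A$. Let $v$ be the iterate in the phase. For $j\in A$, we have $v_j-z_j=-\theta_j(N-e_j)$ with $e_j\in\{0,1\}$. Therefore
$$\sum_{j\in A}g_j(v_j-z_j)\ge N\sum_{j\in S}(-\theta_jg_j)-2\ell d-4M\ell N-2\epsilon\ell dN\ge(1-O(\epsilon))\frac{dN\ell}2.$$
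The term $2\epsilon\ell dN$ covers a possible exceptional push. Such a push occurs only when $\ell=2/\sqrt N$, and then $3\sqrt N\le2\epsilon\ell d$.

If the phase is not large, then $\ell=2/\sqrt N$ and $\bar A$ contributes zero. If it is large, then $\ell=1/\eta_t$ and, using $H^2\le4\epsilon d$,
$$\sum_{j\in\bar A}g_j(v_j-z_j)=\frac{kHN}2\ge(1-O(\epsilon))\frac{d\bar\eta}2.$$
Moreover, $N/\eta_t+\bar\eta\ge2\sqrt N$. Thus every phase satisfies
$$\langle g,v-z\rangle\ge(1-O(\epsilon))\,d\sqrt N.\tag{2}$$

**Step 6: the loss.** Increase all $d$ pushes in every phase by a small $\xi>0$. The trajectory imposes only finitely many upper bounds on the pushes, and all are strict. For sufficiently small $\xi$, the trajectory is unchanged, (2) still holds, and (1) gives $\|g\|\le\sqrt d$.

Let $(v^r,g^r)$ be the iterate and gradient of phase $r\ge1$. The $v^r$ are distinct vertices of the box $P$ spanned by the pairs of values in Step 1. Every push is now at least $\xi$, so
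$$\langle g^r,v^{r'}-v^r\rangle\le-\xi\qquad(r'\ne r).$$
Define
$$a_r(w)=\langle g^r,w-v^r\rangle,\qquad a_0(w)=\frac1{\sqrt N}\sum_{j\in A}\big(\theta_j(z_j-w_j)-N-1\big),$$
and let $F_0=\max_{r\ge0}a_r$. This function is convex and $\sqrt d$-Lipschitz.

On $P$ we have $-2d/\sqrt N\le a_0<0$. Hence only $a_r$ is active near $v^r$, and $F_0\ge-2\epsilon d\sqrt N$ on $P$. Also $a_0(z)\le-|A|\sqrt N$, so (2) gives
$$F_0(z)\le-(1-O(\epsilon))d\sqrt N.$$

Let $F$ be the convolution of $F_0$ with a smooth symmetric probability density of sufficiently small support. Then $F$ is convex, differentiable and $\sqrt d$-Lipschitz. It satisfies $|F-F_0|\le\epsilon d\sqrt N$ and $\nabla F(v^r)=g^r$. LPT on $F$ therefore follows the constructed trajectory, whose convex hull lies in $P$. For every $w\in P$,
$$F(w)-F(w^*)\ge F(w)-F(z)\ge(1-O(\epsilon))d\sqrt N.\qquad∎$$

### Proof of Theorem 4

We use losses $f(w)=-\zeta\sum_jw_j$ with $|\zeta|\le1$, and start at $w^1=0$. All coordinates then share a value $x_t$. It suffices to prove the two terms separately.

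**The floor.** Let $\gamma=1/(17\sqrt N)$. Choose $a\in[\frac12,1]$ so that no $\eta_qa$ belongs to $\mathbb Z+\frac12$. Take 33 losses: sixteen with $\zeta=a$, sixteen with $\zeta=-a$, and one with $\zeta=\gamma$. Then
$$F(w^t)-F(w^*)=\frac{\gamma d}{33}(N-x_t).$$
Set
$$k_q=\lfloor\eta_qa+\tfrac12\rfloor,\qquad s_q=\min\{N,\lfloor\eta_q\gamma+\tfrac12\rfloor\}.$$
Step $q$ adds $k_q$, $-k_q$ or $s_q$, and clips. If $s_q\ge1$, then $\eta_q\gamma\ge s_q/2$ and $k_q\ge\eta_qa/2\ge s_q/(8\gamma)$. So in all cases,
$$k_q^2\ge s_q/(64\gamma^2).\tag{3}$$

Fix $t$. Let $r$ be the largest index with $\sum_{q=r}^{t-1}s_q\ge N$, or let $r=1$ if there is none. In either case the sum is at most $2N$. Start a second process at $y_r=x_r$, using the same samples but omitting the moves $s_q$. Clipping is monotone and 1-Lipschitz, so
$$\mathbf Ex_t\le\mathbf Ey_t+2N/33.$$

If there is no such index, then $y_1=0$, and symmetry and monotonicity give $\mathbf Ey_t\le N/2$.

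Otherwise, let $Z$ be the sum of the unclipped increments of $y$ over steps $r,\dots,t-1$. These increments are independent and symmetric. By (3) and direct expansion,
$$\mathbf EZ^2\ge\frac{32}{33}\cdot\frac{289}{64}N^2\ge4N^2,\qquad \mathbf EZ^4\le3(\mathbf EZ^2)^2.$$
The Paley–Zygmund inequality gives $\Pr(|Z|\ge N)\ge3/16$.

By induction, a composition of clipped shifts with total shift $Z$ has the form $x\mapsto\min\{b_+,\max\{b_-,x+Z\}\}$, where $0\le b_-\le b_+\le N$. When $|Z|\ge N$, it is constant on $[0,N]$. On this event, reversing all increments therefore replaces $y_t$ by $N-y_t$. It follows that $\mathbf E(N-y_t)\ge3N/32$.

In both cases,
$$\mathbf E(N-x_t)\ge\Big(\frac3{32}-\frac2{33}\Big)N\ge\frac N{32}.$$
This holds for every $t$. Since $F$ is linear, $\mathcal E_T\ge d\sqrt N/(17\cdot33\cdot32)$.

**The statistical term.** Let $\beta=1/\lceil4\sqrt T\rceil$. Consider the two instances with $\zeta\in\{-1,1\}$ and $\mathbf E\zeta=\pm\beta$. At every point, their errors sum to $\beta Nd$. The Kullback–Leibler divergence per sample is at most $4\beta^2$. By Pinsker's inequality, the laws of the $T$ samples are within total variation distance $1/2$. One of the instances therefore has
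$$\mathcal E_T\ge\beta Nd/4\ge Nd/(20\sqrt T).\qquad∎$$

### Proof of Theorem 5

The normalized learning rate is $\varepsilon$. For a grid point $w$ and $g=\nabla f_i(w)$, put
$$Y(w,i,u)=\|Q_u(w-\varepsilon g)-w^*\|^2.$$
Let $\bar Y(w,i)$ be its average over $u\in U$, and let $X=Y-\bar Y$.

As $u$ varies, each rounded coordinate takes at most two adjacent values. Their squared distances to $w_j^*$ differ by at most $2N$. Hence $Y$ ranges over an interval of length at most $2Nd$.

The fraction of thresholds in $U$ that round a coordinate up is within $1/(2K)$ of the SR probability. Before clipping, SR is unbiased and has variance at most $\varepsilon|g_j|$ in coordinate $j$. Consequently,
$$\bar Y(w,i)\le\|w-\varepsilon g-w^*\|^2+\varepsilon\|g\|_1+Nd/K.$$
Write $X_t=X(w^t,i_t,u_t)$. Since $\mathbf E\|g\|_1\le d$, summation gives
$$2\varepsilon\sum_{t=1}^T\mathbf E[F(w^t)-F(w^*)]\le N^2d+T\Big(\varepsilon^2d+\varepsilon d+\frac{Nd}K\Big)+\sum_{t=1}^T\mathbf EX_t.\tag{4}$$

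For a word $\mathbf u\in U^B$, run $B$ steps from $w$ with thresholds $\mathbf u$. Let $\Psi(w,\mathbf u)$ be the expected sum of the $X$'s, with expectation over the samples only. If $\mathbf u$ is uniform, then conditionally on the samples these $X$'s are martingale differences with ranges at most $2Nd$. Hoeffding's lemma and Jensen's inequality give
$$\mathbf E_{\mathbf u}e^{\lambda\Psi(w,\mathbf u)}\le e^{\lambda^2BN^2d^2/2}\qquad(\lambda>0).$$
Summing over the $2^{md}$ grid points and optimizing $\lambda$ yields
$$\mathbf E_{\mathbf u}\max_w\Psi(w,\mathbf u)\le Nd\sqrt{2Bmd\ln2}\le NdB/K.$$

Suppose $T$ is a multiple of $BK^B$. Every word is used equally often, and each block contributes at most $\max_w\Psi(w,\mathbf u)$ whatever its starting point. Thus $\sum_t\mathbf EX_t\le TNd/K$. By (4), the time-averaged error is at most
$$d\Big(\frac{N^2}{2\varepsilon T}+\frac\varepsilon2+\frac12+\frac N{\varepsilon K}\Big)\le\Big(\frac12+2\varepsilon\Big)d,$$
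where we used $T\ge K^2$. For general $T$, the incomplete final period adds at most $GD\,BK^B/T$. ∎

### Proof of Theorem 6

The normalized learning rate is 1, and the gradients are $\lambda$-Lipschitz with $\lambda=\kappa/N$. In this proof we use the inner product $\langle x,y\rangle=\frac1d\sum_jx_jy_j$ and its norm. Put $\phi_t=(F(w^t)-F(w^*))/d\in[0,N]$.

If $\min\{N,T/N,(m\lambda^2)^{-1/3}\}<1$, the claim follows from $\mathcal E_T\le GD$. Otherwise, let $K$ be the largest power of two not exceeding this minimum. Then $K\le2^{m-1}$.

For $1\le t\le T$, define the conditional rounding bias
$$b_t=\frac1n\sum_i\Big(\lfloor u_t\mathbf 1-\nabla f_i(w^t)\rfloor+\nabla f_i(w^t)\Big).$$
The rounded increment before clipping has second moment at most 4. Hence, for any $y\in W$ determined before sample $t$ is drawn,
$$\mathbf E\|w^{t+1}-y\|^2-\mathbf E\|w^t-y\|^2\le\tfrac2d\mathbf E[F(y)-F(w^t)]+2\mathbf E\langle b_t,w^t-y\rangle+4.\tag{5}$$

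Set $b_t=0$ outside $[1,T]$. Set $w^t=w^1$ for $t<1$ and $w^t=w^{T+1}$ for $t>T+1$. For random sequences, use the shift-invariant norm
$$[X_s]=\Big(\frac1T\sum_{s\in\mathbb Z}\mathbf E\|X_s\|^2\Big)^{1/2}.$$
Define the finite quantities
$$V=\max_{1\le k\le K}\frac{[w^{s+k}-w^s]^2}k,\qquad \Lambda=\max_{1\le k\le K}[b_s+\dots+b_{s+k-1}].$$
We bound each in terms of the other.

**Small bias implies small movement.** For $k\le K$,
$$\sum_{t=s}^{s+k-1}\langle b_t,w^t-w^s\rangle=\sum_{j=1}^{k-1}\langle w^{s+j}-w^{s+j-1},\,b_{s+j}+\dots+b_{s+k-1}\rangle.$$
Since $[w^{s+1}-w^s]\le2$, Cauchy–Schwarz gives
$$\frac1T\sum_s\sum_{t=s}^{s+k-1}\mathbf E\langle b_t,w^t-w^s\rangle\le2k\Lambda.\tag{6}$$
Apply (5) with $y=w^s$. Sum over $t\in[s,s+k-1]\cap[1,T]$, and then over $s$. The function values telescope, because $\sum_{t=1}^T(\phi_{t-j}-\phi_t)\le jN$ for $0\le j<k$. Therefore
$$[w^{s+k}-w^s]^2\le k^2N/T+4k\Lambda+4k.$$
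As $K\le T/N$,
$$V\le5+4\Lambda.\tag{7}$$

**Small movement implies small bias.** Let
$$R_s=\sum_{0\le a<\log_2K}\Big(\sum_{0\le j<K/2^a}\|w^{s+(j+1)2^a}-w^{s+j2^a}\|^2\Big)^{1/2}.$$
The triangle inequality and the definition of $V$ give $[R_s]\le m\sqrt{KV}$.

For $0\le k<K$, the interval from $s$ to $s+k$ splits into the dyadic intervals appearing in $R_s$, with at most one at each scale. In each coordinate, bound the gradient increment at a given scale by the root of the sum of squares of all increments at that scale. Smoothness then gives, for every $i$,
$$\Big\|\max_{0\le k<K}\big|\nabla f_i(w^{s+k})-\nabla f_i(w^s)\big|\Big\|\le\lambda R_s,$$
where the maximum and absolute value are coordinatewise.

Apply Lemma 2 to each coordinate and each $i$, and average over $i$. For $k\le K$,
$$\|b_s+\dots+b_{s+k-1}\|\le2m+2K\lambda R_s.$$
The left side is nonzero for at most $2T$ values of $s$. Using $mK^3\lambda^2\le1$, we obtain
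$$\Lambda\le3m+2m\lambda K^{3/2}\sqrt V\le3m+2\sqrt{mV}\le11m+V/8.$$
Together with (7), this gives $\Lambda\le24m$.

**The error.** Each $t$ belongs to exactly $K$ windows $[s,s+K-1]$. In each window, write $w^t-w^*=(w^t-w^s)+(w^s-w^*)$. By (6), Cauchy–Schwarz and $\|w^s-w^*\|\le N$,
$$\frac1T\sum_{t=1}^T\mathbf E\langle b_t,w^t-w^*\rangle\le2\Lambda+\frac{\sqrt2N\Lambda}K.$$
Summing (5) with $y=w^*$, and using $K\le N$, gives
$$\frac{\mathcal E_T}{GD}\le\frac1{NT}\sum_{t=1}^T\mathbf E\phi_t\le\frac N{2T}+\frac{2+2\Lambda}N+\frac{\sqrt2\Lambda}K\le\frac N{2T}+\frac{84m}K.$$
Finally, $1/K\le2\big(1/N+N/T+(m\lambda^2)^{1/3}\big)$, which proves the theorem. ∎
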